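# Sharp low-rank approximation of time-varying differential Lyapunov matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differential Lyapunov equations whose coefficient $A(t)$ is coercive and bounded in a fixed energy norm, with ratio $\kappa>1$ between the two constants. For a constant unit input vector, zero initial value and a finite horizon, we determine the worst-case size of the $k$th eigenvalue of the solution, up to factors independent of dimension and stiffness. For measurable time dependence it is $k^{-1-\gamma}$, where $\gamma=2/(1+\kappa)$ in general and $\gamma=4\sqrt\kappa/(1+\sqrt\kappa)^2$ for symmetric $A(t)$. Under a $C^\alpha$ bound in time, with $\alpha>0$ not an integer, it is $k^{-2-2\alpha}$. The upper bounds come from explicit low-rank factors. For measurable coefficients we also show that the worst-case optimal error of reducing a single-input single-output system to $r$ states is of order $r^{-1-\gamma}$, and that Galerkin projection onto a fixed subspace can need a dimension proportional to that of the full problem.

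## 1. Introduction

This paper is concerned with the differential Lyapunov matrix equation (DLE)

$$
\dot X(t)=A(t)X(t)+X(t)A(t)^T+B(t)B(t)^T,\qquad X(0)=Z_0Z_0^T,\qquad t\in[0,T], \tag{1.1}
$$

where $A(t)\in\mathbb R^{n\times n}$, $B(t)\in\mathbb R^{n\times s}$, $Z_0\in\mathbb R^{n\times s_0}$ and $s,s_0\ll n$. Its solutions are the Gramians and covariance matrices of linear time-varying systems. Large-scale solvers store $X(t)$ as a product of thin factors, so their cost depends on the decay of the eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$.

For constant coefficients this decay is well understood; see [3, 12, 13] for algebraic equations. Stillfjord [16] proved a bound $Ce^{-c\sqrt k}$ for autonomous parabolic DLEs, and expected similar results for Hölder continuous coefficients [16, Remark 6]. Hached and Jbilou [9] project autonomous DLEs onto Krylov subspaces. For time-varying ones they turn to time stepping and assume that the iterates have low numerical rank. The non-autonomous solvers of [4] also assume low rank. We determine how far this assumption is justified for the exact solution of (1.1).

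We start from the classical representation of the solution.

**Theorem 1.1** ([1]). *Let $\Phi(t,\tau)$ be the transition matrix of $\dot x=A(t)x$. Then*

$$
X(t)=\Phi(t,0)Z_0Z_0^T\Phi(t,0)^T+\int_0^t\Phi(t,\tau)B(\tau)B(\tau)^T\Phi(t,\tau)^T\,d\tau .
$$

In particular, if $Z_0=0$, then $X(t)=\mathcal R\mathcal R^*$, where $\mathcal R$ maps $f\in L^2(0,t)$ to the final state of $\dot x=Ax+Bf$, $x(0)=0$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. Throughout, $\kappa>1$ and

$$
A(t)=-L^{1/2}M(t)L^{1/2}, \tag{1.2}
$$

where $L$ is any symmetric positive definite matrix and $M$ is measurable with values in one of the convex sets

$$
\mathcal G_\kappa=\{M:\ v^TMv\ge\|v\|^2\text{ for all }v,\ \ \|M\|\le\kappa\},\qquad
\mathcal S_\kappa=\{M\in\mathcal G_\kappa:\ M=M^T\}.
$$

This is the matrix version of the variational setting of Lions [11]. For example, consider $\nabla\cdot(a(t,x)\nabla)$ with Dirichlet conditions and $1\le a\le\kappa$. Its conforming discretizations, written in an $L^2$-orthonormal basis, give $\mathcal S_\kappa$ on every mesh. To each class we attach an exponent in $(0,1)$:

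$$
\gamma=\frac{2}{1+\kappa}\quad\text{for }\mathcal G_\kappa,\qquad
\gamma=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}=1-\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\quad\text{for }\mathcal S_\kappa. \tag{1.3}
$$

The input matrix is measured by $|B|_\beta=\|L^{\beta/2}B\|_F$. The basic case is $\beta=0$, and negative values allow for boundary control. When smoothness in time is assumed, it takes the form

$$
\|M(T\,\cdot)-M(0)\|_{C^\alpha[0,1]}\le\Lambda,\qquad \Lambda>0,\quad\alpha>0,\quad\alpha\notin\mathbb N. \tag{1.4}
$$

The letters $c,C$ denote positive constants that depend only on $\kappa$ and $\beta$, and also on $\alpha$ and $\Lambda$ when (1.4) is assumed. The symbol $\asymp$ denotes two-sided bounds with such constants. Our main result is the following.

**Theorem 1.2.** *Let $Z_0=0$ and $k\ge2$, and fix one of the two classes. Take suprema over all $n$, $L$, $M$ and all constant vectors $B=b$ with $|b|_\beta\le1$.*

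*(a) If $-\gamma<\beta\le1$, then*
$$\sup\lambda_k(X(T))\asymp T^{1+\beta}\,k^{-(1+\beta+\gamma)}.$$
*This remains true if $M$ is required to be $C^\infty$, with no bound on its derivatives.*

*(b) If $-1<\beta\le1$ and $M$ is required to satisfy (1.4), then*
$$\sup\lambda_k(X(T))\asymp T^{1+\beta}\,k^{-(2+\beta+2\alpha)}.$$

Thus the numerical rank is bounded independently of the mesh. In the worst case, however, it grows like a power of the inverse tolerance, even for Hölder continuous coefficients.

We know of no earlier sharp decay result for (1.1) under (1.2). For $\beta=0$ the trace gives the elementary bound $\lambda_k\le T/k$. Disser, ter Elst and Rehberg [7] showed that solutions in Lions' setting have some Hölder regularity in time, without identifying the best exponent.

Several of our tools are classical. Singular values of integral operators are estimated by piecewise polynomials in [6], power weights in time are used in [14], and Section 4 uses the dyadic splitting of hierarchical matrices [10]. Choosing a solution first and then solving for the coefficients is familiar from counterexamples to maximal regularity [5, 8]. The new ingredients are a monotonicity formula with the exponent (1.3) and a Gramian that attains it.

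Three elementary facts will be used repeatedly.

- *Energy.* Solutions of $\dot x=Ax$ satisfy $\frac{d}{dt}\|x\|^2\le-2\|L^{1/2}x\|^2$. Hence $\|\Phi(t,\tau)\|\le1$ for $t\ge\tau$.
- *Reversal.* The function $d\mapsto\Phi(t,t-d)^T$ is the transition matrix, starting from $d=0$, of $A(t-d)^T$. This coefficient belongs to the same class.
- *Scaling.* For $Z_0=0$ and constant $B$, replacing $(T,L,M(t))$ by $(T/\theta,\theta L,M(\theta t))$ leaves $X(T)/(T^{1+\beta}|B|_\beta^2)$ unchanged.

Sections 2 and 3 construct the approximations that give the upper bounds in (a) and (b). Section 4 treats model reduction. Section 5 proves the lower bounds and the result on Galerkin projection.

## 2. The first approach: averaging the integrand over time cells

Fix $t$ and put $F(\tau)=\Phi(t,\tau)B(\tau)$. Let $\psi_1,\dots,\psi_r$ be orthonormal in $L^2(0,t)$, and let $\Pi$ be the orthogonal projection onto their span, acting entrywise. Define

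$$
\widetilde X=\Phi(t,0)Z_0Z_0^T\Phi(t,0)^T+\sum_{j=1}^rZ_jZ_j^T,\qquad Z_j=\int_0^tF\psi_j\,d\tau. \tag{2.1}
$$

This matrix has rank at most $s_0+rs$. By Theorem 1.1,

$$
X(t)-\widetilde X=\int_0^t(F-\Pi F)(F-\Pi F)^Td\tau\succeq0,\qquad
\operatorname{tr}(X(t)-\widetilde X)=\int_0^t\|F-\Pi F\|_F^2\,d\tau. \tag{2.2}
$$

To estimate the last integral we need to know how strongly $\Phi$ damps stiff components. For $h>0$ define the norm

$$
N_h(x)=\big(\|x\|^2+h^{-1}\|L^{-1/2}x\|^2\big)^{1/2}.
$$

Set

$$
(\mu,\nu)=(\kappa,\ \kappa^2-\kappa)\ \text{ for }\mathcal G_\kappa,\qquad
(\mu,\nu)=\big(\sqrt\kappa,\ \tfrac12(\sqrt\kappa-1)^2\big)\ \text{ for }\mathcal S_\kappa,
$$

and $\omega=2\mu+\nu>2$. In both cases $\gamma=2\mu/\omega$. The following monotonicity formula is the source of the exponent.

**Theorem 2.1.** *Let $h>0$, $t\ge\tau$ and $\bar h=h+\omega(t-\tau)$. For every $x_0\in\mathbb R^n$,*

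$$
N_{\bar h}(\Phi(t,\tau)x_0)^2\le(h/\bar h)^{\gamma}\,N_h(x_0)^2 .
$$

*Proof.* We first check that $z=Mv$ satisfies

$$
\|z-\mu v\|^2\le2\nu\,v^Tz. \tag{2.3}
$$

In $\mathcal G_\kappa$ we have $\|z\|^2+\kappa^2\|v\|^2\le2\kappa^2\|v\|^2\le2\kappa^2v^Tz$. In $\mathcal S_\kappa$ we have $(M-I)(\kappa I-M)\succeq0$, so $\|z\|^2+\kappa\|v\|^2\le(1+\kappa)v^Tz$. Subtracting $2\mu v^Tz$ gives (2.3) in each case.

Now let $x(t)=\Phi(t,\tau)x_0$, $u=L^{-1/2}x$, $v=L^{1/2}x$ and $z=Mv$. Then $\dot u=-z$, $\frac d{dt}\|x\|^2=-2v^Tz$ and $u^Tv=\|x\|^2$. For $E=\bar h\|x\|^2+\|u\|^2$ we obtain, almost everywhere,

$$
\begin{aligned}
\dot E&=\nu\|x\|^2-2\bar h\,v^Tz-2u^T(z-\mu v)\\
&\le\nu\|x\|^2-2\bar h\,v^Tz+\frac{\nu}{\bar h}\|u\|^2+\frac{\bar h}{\nu}\|z-\mu v\|^2\ \le\ \frac{\nu}{\bar h}E .
\end{aligned}
$$

Since $\nu/\omega=1-\gamma$, the function $\bar h^{\gamma-1}E=\bar h^\gamma N_{\bar h}(x)^2$ is nonincreasing. ∎

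Given $h$, write $b=b^-+b^+$, where $b^-$ is the component of $b$ in the eigenspaces of $L$ with eigenvalues at most $1/h$. For $|\beta|\le1$,

$$
\|L^{1/2}b^-\|\le h^{\frac{\beta-1}2}|b|_\beta,\qquad
\|L^{-1/2}b^+\|\le h^{\frac{\beta+1}2}|b|_\beta,\qquad
\|b^-\|\le h^{\frac\beta2}|b|_\beta\ \text{ if }\beta\le0. \tag{2.4}
$$

We can now bound the error made on one cell.

**Lemma 2.2.** *If $-\gamma<\beta\le1$ and $[a,a+h]\subset[0,T]$, then*

$$
\int_a^{a+h}N_h\big(\Phi(a+h,\tau)b-b^-\big)^2d\tau\le Ch^{1+\beta}|b|_\beta^2 .
$$

*Proof.* Fix $\tau$, and put $q=\|L^{1/2}b^-\|$ and $e(t)=\Phi(t,\tau)b^--b^-$. From $\dot e=A(e+b^-)$ we get

$$
\tfrac d{dt}\|e\|^2\le-\|L^{1/2}e\|^2+\kappa^2q^2 .
$$

Hence $\|e(a+h)\|^2+\int_\tau^{a+h}\|L^{1/2}e\|^2dt\le\kappa^2hq^2$. The equation then gives

$$
\|L^{-1/2}e(a+h)\|\le\kappa\int_\tau^{a+h}\big(\|L^{1/2}e\|+q\big)dt\le\kappa(\kappa+1)hq .
$$

By (2.4), $N_h(e(a+h))^2\le Chq^2\le Ch^\beta|b|_\beta^2$.

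Next write $b^+=\sum_{j\ge0}b_j$, where $b_j$ belongs to the eigenvalues in $(1/h_j,2/h_j]$ and $h_j=2^{-j}h$. Then $N_{h_j}(b_j)^2\le4h_j^\beta|b|_\beta^2$. Let $d=a+h-\tau$. Since $d\le h_j+\omega d\le(1+\omega)h$, Theorem 2.1 gives

$$
N_h(\Phi(a+h,\tau)b_j)\le C\,d^{-\gamma/2}h_j^{(\beta+\gamma)/2}|b|_\beta .
$$

These bounds are summable because $\beta+\gamma>0$. Therefore

$$
N_h(\Phi(a+h,\tau)b^+)^2\le C(h/d)^\gamma h^\beta|b|_\beta^2.
$$

As $\gamma<1$, integrating both contributions over $0<d<h$ proves the claim. ∎

Let $h=T/m$ and $t_j=jh$. Denote by $X_m(t)$ the matrix (2.1) obtained from the normalized indicator functions of the cells $[t_{j-1},t_j]\cap[0,t]$ of positive length. Its error is bounded uniformly in time.

**Theorem 2.3.** *Let $-\gamma<\beta\le1$, and let $B$ be continuous with modulus of continuity $\operatorname{osc}_B$ in the Frobenius norm. For all $t\in[0,T]$, we have $0\preceq X_m(t)\preceq X(t)$, $\operatorname{rank}X_m(t)\le s_0+ms$, and*

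$$
\operatorname{tr}\big(X(t)-X_m(t)\big)\le C\,T^{1+\beta}\max_\tau|B(\tau)|_\beta^2\;m^{-(\beta+\gamma)}+2T\operatorname{osc}_B(T/m)^2. \tag{2.5}
$$

*If $B$ is constant, then*

$$
\lambda_{s_0+ms+m}(X(t))\le C\,T^{1+\beta}|B|_\beta^2\;m^{-(1+\beta+\gamma)}. \tag{2.6}
$$

*Proof.* By (2.2) it suffices to approximate $F$ by some constant on each cell. We first freeze $B$ on each cell. Since $\|\Phi\|\le1$, this produces the last term of (2.5) and doubles the remaining error.

Let $b$ be a column of the frozen matrix on a complete cell $[t_{j-1},t_j]$. By Theorem 2.1 and Lemma 2.2,

$$
\int_{t_{j-1}}^{t_j}\big\|\Phi(t,\tau)b-\Phi(t,t_j)b^-\big\|^2d\tau\le C\Big(\frac{h}{h+t-t_j}\Big)^\gamma h^{1+\beta}|b|_\beta^2 .
$$

An incomplete last cell contributes at most $Ch^{1+\beta}|b|_\beta^2$, by Lemma 2.2 applied with its own length. Summing over cells and columns, and using $\sum_{i\le m}i^{-\gamma}\le m^{1-\gamma}/(1-\gamma)$, gives (2.5).

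Finally, Weyl's inequality gives

$$
\lambda_{s_0+ms+m}(X)\le\lambda_m(X-X_m)\le\operatorname{tr}(X-X_m)/m.\qquad∎
$$

Taking $m=\lfloor k/2\rfloor$ proves the upper bound in Theorem 1.2(a). The factors are obtained from linear differential equations with $s$ or $s_0$ columns, which our estimates assume to be solved exactly.

> **Algorithm 1** (cell averaging for time-varying DLEs).
> - Choose $m$ and set $t_j=jT/m$.
> - Solve $\dot W_0=A(t)W_0$, $W_0(0)=Z_0$.
> - For $j=1,\dots,m$, solve $\dot W_j=A(t)W_j+\mathbf 1_{[t_{j-1},t_j]}(t)B(t)$, $W_j(0)=0$.
> - The factor of $X_m(t)$ consists of $W_0(t)$ and the blocks $(\min(t,t_j)-t_{j-1})^{-1/2}W_j(t)$ with $t_{j-1}<t$.

**Remark 1.** Add a term $-XS(t)X$, with $S(t)\succeq0$ bounded, to the right-hand side of (1.1). By the usual comparison theorem [1], the solution of this Riccati equation lies between $0$ and $X(t)$. Hence it also satisfies (2.6).

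## 3. A second approach: piecewise polynomials for smooth coefficients

### 3.1. A regularity estimate

We write $[\,\cdot\,]_\theta$ for the top-order seminorm of $C^\theta$. The next lemma is a Schauder estimate of standard type. We give the proof to show that its constant is independent of $n$ and $L$.

**Lemma 3.1.** *Let $T=1$ and assume (1.4). Every solution of $\dot y=A(t)y$ satisfies $\|L^{1/2}y\|_{C^\alpha[1/2,1]}\le C\|y(0)\|$.*

*Proof.* Normalize $\|y(0)\|=1$. Replace $y,A,L$ by $e^{-t}y$, $A-I$, $L+I$. The new $M$ is the compression of $\operatorname{diag}(M,I)$ by a constant isometry, so it satisfies the same assumptions. We may therefore assume $L\succeq I$.

Extend $M$ beyond $t=1$ by its Taylor polynomial of degree $\lfloor\alpha\rfloor$. Then $2M\in\mathcal G_{4\kappa}$ on an interval $[0,1+c]$. Put $v=L^{1/2}y$ and $u=L^{-1/2}y$. The energy estimate bounds $\|v\|_{L^2}$ and $\|u\|_{L^\infty}$. Since $\dot u=-Mv$, it also bounds $\|u\|_{C^{1/2}}$.

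Freeze $M_0=M(t_*)$ and let $R(\xi)=(\mathrm i\xi L^{-1}+M_0)^{-1}$. Coercivity gives $\|R\|\le2$, and differentiation gives $\xi R'=RM_0R-R$. Thus each $\xi^jR^{(j)}$ is bounded in terms of $j$ and $\kappa$ only. The smooth dyadic pieces of $R$ therefore have convolution kernels with uniformly bounded $L^1$ norms. The Littlewood–Paley characterization of Hölder seminorms (cf. [2]) yields

$$
[w]_\theta\le C_\theta\,[L^{-1}\dot w+M_0w]_\theta \tag{3.1}
$$

for noninteger $\theta>0$ and compactly supported $w\in C^{1+\theta}$.

Let $\theta\le\alpha$ and $w=\chi v$, where $\chi$ is a smooth cutoff supported within distance $\delta$ of $t_*$. Since $n$ is finite, $w\in C^{1+\alpha}$, and

$$
L^{-1}\dot w+M_0w=\dot\chi u+(M_0-M)w .
$$

On the support of $w$ we have $\|M-M_0\|\le C\delta^{\min(1,\alpha)}$. Each lower-order norm of $w$ is at most $C[w]_\theta$ times a positive power of $\delta$. By Leibniz' rule, the term $(M_0-M)w$ can thus be absorbed in the left-hand side of (3.1) when $\delta\le c$.

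Consequently, a $C^\theta$ bound for $u$ on an interval gives a $C^\theta$ bound for $v$ on any smaller interior interval. Through $\dot u=-Mv$ it gives a $C^{\theta+1}$ bound for $u$ there. Start with $\theta=\min(\alpha,\frac12)$ and repeatedly replace $\theta$ by $\min(\alpha,\theta+1)$. After finitely many steps, on nested intervals containing $[1/2,1]$, we obtain the claim. ∎

### 3.2. The low-rank approximate solution

We now use (2.1) with piecewise polynomials on a mesh refined towards $\tau=T$.

**Theorem 3.2.** *Assume (1.4), let $B$ be constant, and let $-1<\beta\le1$. For every $m\ge1$ there is a matrix $0\preceq\widetilde X\preceq X(T)$ of rank at most $s_0+4(\lceil\alpha\rceil+1)ms$ such that*

$$
\operatorname{tr}(X(T)-\widetilde X)\le C\,T^{1+\beta}|B|_\beta^2\;m^{-(1+\beta+2\alpha)} .
$$

*Proof.* By scaling and (2.2), we may take $T=1$ and treat one column $b$ with $|b|_\beta=1$. Put $Y(d)=\Phi(1,1-d)^T$, $V=L^{1/2}Y$ and $U=L^{-1/2}Y$. We have to approximate $F(d)=Y(d)^Tb$.

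Apply Lemma 3.1 to the reversed equation on $[0,d]$, rescaled to unit length. Since $U'=-M(1-\cdot)^TV$, we obtain on $[d/2,d]$

$$
\|V\|\le Cd^{-1/2},\qquad [V]_\alpha+[U]_{\alpha+1}\le Cd^{-1/2-\alpha}.
$$

On a cell of length $h$ inside $[d/2,d]$, write $F=U^TL^{1/2}b^-+V^TL^{-1/2}b^+$. By Taylor's theorem and (2.4), $F$ differs there from a polynomial of degree at most $\lceil\alpha\rceil$ by at most

$$
Cd^{-1/2-\alpha}h^{\alpha+(1+\beta)/2}.
$$

For $0\le i<m$, divide $[2^{-i-1},2^{-i}]$ into $m_i=\lceil m/(i+1)^2\rceil$ equal cells. The squared $L^2$ error on all these cells is at most

$$
C\sum_i2^{-i(1+\beta)}m_i^{-(1+\beta+2\alpha)}\le Cm^{-(1+\beta+2\alpha)} .
$$

For the remaining cell $[0,2^{-m}]$ we use

$$
\min_{x\in\mathbb R^n}\int_0^h\|F(d)-x\|^2\,\mathrm dd\le Ch^{1+\beta},\qquad 0<h\le1. \tag{3.2}
$$

If $\beta\ge0$, this follows from Lemma 2.2. If $\beta<0$, split $b$ at the eigenvalue $1/d$. Then (2.4) gives

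$$
\|F(d)\|\le\|b^-\|+\|V(d)\|\,\|L^{-1/2}b^+\|\le Cd^{\beta/2},
$$

which implies (3.2). The last cell thus contributes at most $C2^{-m(1+\beta)}$. There are at most $4m$ cells, and (2.2) completes the proof. ∎

As before, Weyl's inequality gives the upper bound in Theorem 1.2(b) for $k\ge4\lceil\alpha\rceil+5$. The smaller values $k\ge2$ follow from (3.2) with $h=1$.

## 4. Application: model reduction for linear time-varying dynamical systems

Consider the single-input single-output system

$$
\dot x(t)=A(t)x(t)+bf(t),\qquad x(0)=0,\qquad y(t)=g^Tx(t), \tag{4.1}
$$

and its input-output map $G:f\mapsto y$ on $L^2(0,T)$. Its Gramians solve

$$
\dot P=AP+PA^T+bb^T,\quad P(0)=0,\qquad -\dot Q=A^TQ+QA+gg^T,\quad Q(T)=0 .
$$

Balanced truncation [9, 15] discards the states with small Hankel singular values $\sigma_k(t)=\lambda_k(P(t)Q(t))^{1/2}$.

Let $e_r(G)$ be the infimum of the induced norm $\|G-\widehat G\|$ over all linear time-varying systems $\widehat G$ with at most $r$ states and bounded measurable coefficients. The next theorem gives the accuracy that the best reduction method can guarantee. Its lower bound uses Theorem 5.1, whose proof is independent of this section.

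**Theorem 4.1.** *Let $-\gamma<\beta\le0$ and $r\ge1$. Take suprema over all systems (4.1) in the chosen class with $|b|_\beta,|g|_\beta\le1$. Then*

$$
\sup e_r(G)\ \asymp\ \sup\max_t\sigma_{r+1}(t)\ \asymp\ T^{1+\beta}\,r^{-(1+\beta+\gamma)} .
$$

*Proof.* Put $p=1+\beta+\gamma$. For $a<t<a'$, let $\mathcal H$ be the block of $G$ that maps inputs on $[a,t]$ to outputs on $[t,a']$. It factors through the state $x(t)$ as $\mathcal H=\mathcal O\mathcal R$.

By (2.6) and reversal, the squared $k$th singular values of $\mathcal R$ and $\mathcal O$ are at most $C(a'-a)^{1+\beta}k^{-p}$ for $k\ge2$. For $k=1$ this follows from Lemma 2.2 and the last bound in (2.4). Since $\sigma_{2k-1}(\mathcal O\mathcal R)\le\sigma_k(\mathcal O)\sigma_k(\mathcal R)$,

$$
\sigma_k(\mathcal H)\le C(a'-a)^{1+\beta}k^{-p},\qquad k\ge1. \tag{4.2}
$$

The choice $a=0$, $a'=T$ bounds the Hankel singular values.

For a dyadic subinterval $J$ of $[0,T]$, let $\mathcal H_J$ be the block from its left half to its right half. The corresponding rectangles partition $\{\tau<t\}$ up to a null set, so

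$$
G=\sum_{i\ge0}\ \bigoplus_{|J|=2^{-i}T}\mathcal H_J .
$$

Truncate the singular value decomposition of every block on level $i$ to rank $r_i=\lfloor r/(2(i+1)^2)\rfloor$. Then $\sum r_i\le r$. By (4.2), the total error is at most

$$
C\sum_{i\ge0}(2^{-i}T)^{1+\beta}(r_i+1)^{-p}\le CT^{1+\beta}r^{-p}.
$$

It remains to realize level $i$ with $r_i$ states. Number its intervals $J_1,J_2,\dots$ from left to right. The truncated kernel is $\sum_qg_q(t)^Tb_q(\tau)$, where $b_q$ and $g_q$ are bounded, $\mathbb R^{r_i}$-valued, and supported in the left and right halves of $J_q$ respectively.

Consider the system with zero state matrix, input vector $\sum_q\theta^{-q}b_q$ and output vector $\sum_q\theta^qg_q$. Its kernel is

$$
\sum_{q\ge q'}\theta^{q-q'}g_q(t)^Tb_{q'}(\tau),
$$

which converges uniformly to the truncated kernel as $\theta\to0$. Connecting the levels in parallel proves the upper bound for $e_r(G)$.

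For the lower bounds, take the example of Theorem 5.1 on $[0,T/2]$ with $k=r+1$. Extend it by $A(T-t)=A(t)^T$ and put $g=b$. Then $Q(T/2)=P(T/2)$, so

$$
\sigma_{r+1}(T/2)=\lambda_{r+1}(P(T/2))\ge cT^{1+\beta}r^{-p}.
$$

The block of any $r$-state system across $T/2$ has rank at most $r$. Hence $e_r(G)\ge\sigma_{r+1}(T/2)$. ∎

## 5. Extremal examples

In this section $Z_0=0$ and $B=b$ is a constant vector. The first two examples use a consequence of $X(T)=\mathcal R\mathcal R^*$. If nonzero inputs $f_1,\dots,f_k$ have disjoint supports and lead to mutually orthogonal final states, then

$$
\lambda_k(X(T))\ge\min_j\frac{\|\mathcal Rf_j\|^2}{\|f_j\|_{L^2}^2}. \tag{5.1}
$$

We fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac13,\frac23]$.

**Example 1.** During each time slot the input is stored in a new group of coordinates. The coefficient then moves it towards slower and slower modes, losing essentially only the energy that Theorem 2.1 requires.

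**Theorem 5.1.** *Fix either class. For all $k\ge2$, $T>0$ and $\beta\in\mathbb R$ there is a problem of order $n\le Ck\log^2k$, with $M\in C^\infty$ and $|b|_\beta=1$, such that*

$$
\lambda_k(X(T))\ge c\,T^{1+\beta}k^{-(1+\beta+\gamma)} .
$$

*Proof.* By scaling we may take $T=k$, and we must show that $\lambda_k(X(k))\ge ck^{-\gamma}$. Put $\rho=\mu/(\mu+\nu)\in(0,1)$, so that $\gamma=2\rho/(1+\rho)$.

*Step 1: recovering the coefficient.* Call a pair of vectors $(v,z)$ admissible if

$$
\|z\|^2\le\mu^2\|v\|^2,\qquad v^Tz\ge\rho\mu\|v\|^2. \tag{5.2}
$$

Admissibility is preserved by scalar multiples and orthogonal direct sums. We claim that an admissible pair satisfies $z=Mv$ for a matrix $M$ of the class that depends measurably on the pair. If $v=0$, take $M=I$.

For $\mathcal G_\kappa$ we have $\mu=\kappa$ and $\rho\mu=1$. Write $z=av+z_\perp$ with $z_\perp\perp v$, and take

$$
M=aI+\frac{z_\perp v^T-vz_\perp^T}{\|v\|^2}.
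$$

Its symmetric part is $aI\succeq I$, and its norm is $\|z\|/\|v\|\le\kappa$.

For $\mathcal S_\kappa$ we have $\mu^2=\kappa$ and $\rho\mu=2\kappa/(1+\kappa)$. By (5.2), the vector $w=\frac{\kappa+1}2v-z$ satisfies $\|w\|\le\frac{\kappa-1}2\|v\|$ and $w^Tv>0$. Let $e$ be the unit bisector of $v$ and $w$, and take

$$
M=\frac{\kappa+1}2I-\frac{\|w\|}{\|v\|}(2ee^T-I).
$$

Its eigenvalues lie in $[1,\kappa]$, and $Mv=z$.

*Step 2: a slowly decaying trajectory.* Let $\varepsilon=1/(4\log(k+1))<\frac14$. For a step $\delta>0$ and a bound $R$, put $\ell_i=e^{i\delta}$ for the integers $i$ with $|i\delta|\le R$, and let $L_*=\operatorname{diag}(\ell_i)$. Define

$$
x_i(t)=t^\eta\,(\delta\ell_i^{2-\gamma})^{1/2}e^{-\mu\ell_it},\qquad \eta=(1-2\varepsilon)(1-\gamma),\qquad 1\le t\le k+1 .
$$

With $u=L_*^{-1/2}x$ and $v=L_*^{1/2}x$, we have $\dot x=-L_*^{1/2}z$, where $z=\mu v-(\eta/t)u$. Moreover,

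$$
\|u\|^2=t^{2\eta}S_{1-\gamma},\qquad u^Tv=\|x\|^2=t^{2\eta}S_{2-\gamma},\qquad\|v\|^2=t^{2\eta}S_{3-\gamma},
$$

where $S_p=\delta\sum_i\ell_i^pe^{-2\mu\ell_it}$.

The number $(2\mu t)^pS_p$ is a truncated Riemann sum, with nodes $i\delta+\log(2\mu t)$, for

$$
\int_{\mathbb R}\exp(p\xi-e^\xi)\,d\xi=\Gamma(p).
$$

For $p>0$ the integrand has bounded variation and exponentially decaying tails. Choose $\delta=c\varepsilon$ and $R=\log(2\mu(k+1))+C\log(1/\varepsilon)$. For the three values of $p$ and all $t\in[1,k+1]$ we then have

$$
1-\varepsilon\le\frac{(2\mu t)^pS_p}{\Gamma(p)}\le1+\varepsilon. \tag{5.3}
$$

The order of $L_*$ is $n_*\le C\log^2k$.

The two conditions (5.2) for $(v,z)$ are equivalent to

$$
\eta\le2\mu t\,\frac{S_{2-\gamma}}{S_{1-\gamma}},\qquad \eta\le(1-\rho)\mu t\,\frac{S_{3-\gamma}}{S_{2-\gamma}} .
$$

If the sums are replaced by the integrals, the right-hand sides become $1-\gamma$ and $(1-\rho)(2-\gamma)/2=1-\gamma$. Since $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$, both conditions follow from (5.3). The same estimate shows that $u,v,z$ are bounded by $C$ on $[1,2]$, and that

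$$
\|x(t)\|^2\ge c\,t^{-\gamma-4\varepsilon}\ge c\,k^{-\gamma},\qquad1\le t\le k+1. \tag{5.4}
$$

*Step 3: starting the trajectory with a scalar input.* Let $\chi$ be smooth, with $\chi=0$ for $t\le\frac13$ and $\chi=1$ for $t\ge\frac23$. Fix $\mu_0\in(\rho\mu,\mu)$. On $\mathbb R\oplus\mathbb R^{n_*}$, with $\hat L=\operatorname{diag}(1,L_*)$, put for $0\le t\le k$

$$
\hat x=(\phi,\ \epsilon_0\chi x),\qquad\hat v=(\phi,\ \epsilon_0\chi v),\qquad\hat z=\big(\mu_0\phi,\ \epsilon_0(\chi z-\dot\chi u)\big).
$$

Here $\phi,\chi$ are evaluated at $t$, and $x,u,v,z$ at $t+1$.

Where $\dot\chi=0$, the pair $(\hat v,\hat z)$ is a direct sum of admissible pairs. Elsewhere $\phi=1$. There the first components satisfy (5.2) with the margins $\mu^2-\mu_0^2$ and $\mu_0-\rho\mu$, while the second components contribute at most $C\epsilon_0^2$. So the pair is always admissible if $\epsilon_0>0$ is small enough, depending only on $\kappa$.

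Step 1 provides $\hat M(t)$ with $\hat M\hat v=\hat z$. For $t\ge1$ the first components vanish, and we choose $\hat M=\operatorname{diag}(1,M_*(t))$. If $e_0$ is the first unit vector, then

$$
\dot{\hat x}=-\hat L^{1/2}\hat M\hat L^{1/2}\hat x+e_0f,\qquad\hat x(0)=0,\qquad f=\dot\phi+\mu_0\phi .
$$

*Step 4: using $k$ copies.* Take the state space $\mathbb R\oplus H_1\oplus\dots\oplus H_k$ with $H_j=\mathbb R^{n_*}$. Put $L=\operatorname{diag}(1,L_*,\dots,L_*)$ and $b=e_0$, so that $|b|_\beta=1$. For $j-1\le t<j$, let $M(t)$ act as

- $\hat M(t-j+1)$ on $\mathbb R\oplus H_j$,
- $M_*(t-i+1)$ on $H_i$ for $i<j$,
- the identity on $H_i$ for $i>j$.

The input $f_j(t)=f(t-j+1)$ is supported in $(j-1,j)$. At time $j$ its state lies in $H_j$, which is invariant from then on. Its final state is $\epsilon_0x(k-j+2)\in H_j$. Now (5.1) and (5.4) give $\lambda_k(X(k))\ge ck^{-\gamma}$.

Finally, extend $M$ by $I$ outside $[0,k]$ and mollify it. This preserves the class, by convexity. For fixed $L$, the matrix $X(k)$ depends continuously on $M\in L^1$, so the bound survives with $c/2$ in place of $c$. ∎

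This completes the proof of Theorem 1.2(a).

**Remark 2.** Taking $k=2r$ gives a problem for which every rank-$r$ approximation has trace-norm error at least $cT^{1+\beta}r^{-(\beta+\gamma)}$. Thus the rate of Algorithm 1 is optimal. The restriction $\beta>-\gamma$ in Theorem 2.3 is also necessary: for $\beta\le-\gamma$ the worst-case trace-norm error does not tend to zero.

**Remark 3.** The energy estimate gives $N_h(\Phi(t+h,t)^Ty-y)\le C\|y\|$. Applying Theorem 2.1 to the reversed equation, we get

$$
\|\Phi(t+h,0)-\Phi(t,0)\|\le C(h/t)^{\gamma/2},\qquad0<h\le t,\quad t+h\le T .
$$

A uniform bound with exponent $\theta/2$, where $\gamma<\theta<1$, would give (2.6) for $\beta=0$ with $\theta$ in place of $\gamma$. This contradicts Theorem 5.1. Hence $\gamma/2$ is the best Hölder exponent in time that holds uniformly over the class.

**Example 2.** For smooth coefficients, a weak coupling to slow modes is enough.

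**Theorem 5.2.** *For all $k\ge2$, $T>0$ and $\beta\in\mathbb R$ there is a problem of order $k+1$, with $M(t)\in\mathcal S_\kappa$ satisfying (1.4) and $|b|_\beta=1$, such that*

$$
\lambda_k(X(T))\ge c\,T^{1+\beta}k^{-(2+\beta+2\alpha)} .
$$

*Proof.* Take $T=1$, $1\le\ell\le k$, $L=\operatorname{diag}(\ell,1,\dots,1)$ and $b=e_0$. With $\mu_1=(1+\kappa)/2$ and $\phi_j(t)=\phi(kt-j+1)$, put

$$
M(t)=\mu_1I-\epsilon k^{-\alpha}\sum_{j=1}^k\phi_j(t)(e_0e_j^T+e_je_0^T).
$$

The $\phi_j$ have disjoint supports, so $\|M-\mu_1I\|_{C^\alpha}\le C\epsilon$. A small $\epsilon>0$, independent of $k$, therefore ensures $M\in\mathcal S_\kappa$ and (1.4). The state equations are

$$
\dot x_0=-\mu_1\ell x_0+\epsilon k^{-\alpha}\sqrt\ell\sum_j\phi_jx_j+f,\qquad
\dot x_j=-\mu_1x_j+\epsilon k^{-\alpha}\sqrt\ell\,\phi_jx_0 .
$$

Prescribe $x_0=\phi_j$. Then $x_i=0$ for $i\notin\{0,j\}$, while $0\le x_j\le C\sqrt\ell\,k^{-1-\alpha}$ and $x_j(1)\ge c\sqrt\ell\,k^{-1-\alpha}$.

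The first equation defines an input $f_j$ that is supported in the $j$th slot and bounded by $Ck$. Hence $\|f_j\|_{L^2}^2\le Ck$, and (5.1) gives

$$
\lambda_k(X(1))\ge c\,\ell\,k^{-3-2\alpha}. \tag{5.5}
$$

Choose $\ell=k$, divide $b$ by $|b|_\beta=k^{\beta/2}$, and rescale time. ∎

This completes the proof of Theorem 1.2(b).

**Remark 4.** Take $\ell=1$ and form the direct sum of these examples for $k=2^i$, $i\ge1$, weighting the $i$th input vector by $1/i$. This is a single operator DLE on a Hilbert space. Its coefficient is bounded, self-adjoint, uniformly negative definite and $C^\alpha$ in operator norm, and its input operator is constant and of rank one. Compressing the solution to the $i$th summand and using (5.5) gives

$$
\lambda_k(X(1))\ge c\,k^{-3-2\alpha}(\log k)^{-2},\qquad k\ge2 .
$$

So the root-exponential bound of [16] does not extend to the Hölder continuous families considered in [16, Remark 6].

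**Example 3.** The projection methods of [9] seek $X\approx\mathcal VY\mathcal V^T$, where $\mathcal V$ is constant with orthonormal columns. For a time-varying coefficient, the Galerkin condition reads

$$
\dot Y=\mathcal T(t)Y+Y\mathcal T(t)^T+\mathcal V^Tbb^T\mathcal V,\qquad Y(0)=0,\qquad\mathcal T(t)=\mathcal V^TA(t)\mathcal V. \tag{5.6}
$$

Our last result shows that no choice of $\mathcal V$ gives an analogue of Theorem 2.3.

**Theorem 5.3.** *There is $c=c(\kappa)>0$ with the following property. For every $n\ge2$ there is a problem of order $n$, with $T=1$, $\|b\|=1$ and piecewise constant $M(t)\in\mathcal S_\kappa$, such that*

$$
\|X(1)-\mathcal VY(1)\mathcal V^T\|\ge c
$$

*for every $\mathcal V$ with at most $cn$ columns, where $Y$ solves (5.6).*

*Proof.* Let $N=n-1$, $\mu_1=(\kappa+1)/2$ and $\delta=(\kappa-1)/2$. Take $b=e_0$ and $L=\operatorname{diag}(1,K,\dots,K)$ with $K\ge2$. On the $j$th of $N$ equal time slots, put

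$$
M=\mu_1I-\delta(e_0e_j^T+e_je_0^T).
$$

The coupled block of $-A$ is

$$
\begin{pmatrix}\mu_1&-\delta\sqrt K\\-\delta\sqrt K&\mu_1K\end{pmatrix}.
$$

As $K\to\infty$, its small eigenvalue tends to $a=\mu_1-\delta^2/\mu_1$, with eigenvector tending to $e_0$. All other eigenvalues of $-A$ tend to infinity. By dominated convergence,

$$
X(1)\to\varphi(a)\,e_0e_0^T,\qquad\varphi(a)=\int_0^1e^{-2a\tau}d\tau .
$$

Let $\Delta=\varphi(a)-\varphi(\mu_1)>0$, and fix $K$ so large that $\|X(1)\|\ge\varphi(a)-\Delta/3$.

Let $\mathcal V$ have $m$ columns, and let $W$ be the orthogonal projection of its range onto $e_0^\perp$. If $\pi_j$ is the length of the projection of $e_j$ onto $W$, then $\sum_j\pi_j^2\le m$. A vector $x=(\xi,y)$ in the range of $\mathcal V$ satisfies $|y_j|\le\pi_j\|y\|$. On slot $j$, Young's inequality therefore gives

$$
-x^TAx=\mu_1\xi^2+\mu_1K\|y\|^2-2\delta\sqrt K\,\xi y_j\ge\Big(\mu_1-\frac{2\delta^2\pi_j^2}{\mu_1}\Big)\|x\|^2 .
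$$

Gronwall's inequality and Theorem 1.1, applied to (5.6), yield

$$
\|Y(1)\|\le\exp\Big(\frac{4\delta^2m}{\mu_1N}\Big)\varphi(\mu_1).
$$

If $m\le cn$ with $c$ small enough, this is at most $\varphi(\mu_1)+\Delta/3$. The error is then at least $\Delta/3$. ∎

## 6. Conclusion

We have determined the worst-case eigenvalue decay for uniformly parabolic time-varying DLEs with a constant input vector, in the ranges of $\beta$ stated in Theorem 1.2. Without a smoothness bound in time, the exponent is an explicit function of the ellipticity ratio. Under a $C^\alpha$ bound, it depends only on $\alpha$ and $\beta$.

For measurable coefficients, cell averaging attains the optimal trace-norm rate, and for $-\gamma<\beta\le0$ the eigenvalue exponent also governs the best possible model reduction. Galerkin projection onto a fixed subspace has no dimension-independent convergence rate in this class.

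These are worst-case statements over the matrix classes (1.2). Our extremal examples are not constructed as discretizations of a scalar differential operator, and particular equations may show faster decay.

## References

[1] H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank, *Matrix Riccati Equations in Control and Systems Theory*, Birkhäuser, 2003.

[2] H. Amann, Operator-valued Fourier multipliers, vector-valued Besov spaces, and applications, *Math. Nachr.* 186 (1997).

[3] A. C. Antoulas, D. C. Sorensen and Y. Zhou, On the decay rate of Hankel singular values and related issues, *Systems Control Lett.* 46 (2002).

[4] B. Baran, P. Benner, J. Saak and T. Stillfjord, Numerical methods for closed-loop systems with non-autonomous data, arXiv:2402.13656.

[5] S. Bechtel, C. Mooney and M. Veraar, Counterexamples to maximal regularity for operators in divergence form, arXiv:2401.05550.

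[6] M. Sh. Birman and M. Z. Solomyak, Estimates of singular numbers of integral operators, *Russian Math. Surveys* 32 (1977).

[7] K. Disser, A. F. M. ter Elst and J. Rehberg, On maximal parabolic regularity for non-autonomous parabolic operators, *J. Differential Equations* 262 (2017).

[8] S. Fackler, J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 34 (2017).

[9] M. Hached and K. Jbilou, Numerical solutions to large-scale differential Lyapunov matrix equations, arXiv:1705.09362.

[10] W. Hackbusch, A sparse matrix arithmetic based on H-matrices. Part I, *Computing* 62 (1999).

[11] J.-L. Lions, *Équations différentielles opérationnelles et problèmes aux limites*, Springer, 1961.

[12] M. R. Opmeer, Decay of singular values of the Gramians of infinite-dimensional systems, *Proc. European Control Conference*, 2015.

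[13] T. Penzl, Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case, *Systems Control Lett.* 40 (2000).

[14] J. Prüss and G. Simonett, Maximal regularity for evolution equations in weighted $L_p$-spaces, *Arch. Math.* 82 (2004).

[15] H. Sandberg and A. Rantzer, Balanced truncation of linear time-varying systems, *IEEE Trans. Automat. Control* 49 (2004).

[16] T. Stillfjord, Singular value decay of operator-valued differential Lyapunov and Riccati equations, *SIAM J. Control Optim.* 56 (2018); arXiv:1804.02197.
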